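\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\as}{\coloneqq}
\newcommand{\rls}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cens}{\mathcal{C}}
\newcommand{\win}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Self-consistency under arbitrary censoring]{The sharp global rate of self-consistency iterations under arbitrary censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ba\v{c}\'ak recently proved that Efron's self-consistency iterations for right-censored data converge from every starting point. We treat doubly censored, interval-censored and arbitrary set-valued data. The iterations converge geometrically to one estimator from every starting point if and only if the largest fitted censoring probability $\rho$ is less than one. The total variation error is then reduced in $k$ steps by a factor $\rho^ke^{O(\sqrt k)}$, with explicit constants that do not involve the sample size or the starting point. The correction $e^{O(\sqrt k)}$ is necessary for interval censoring, and can be replaced by $O(k^2)$ for double censoring.
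\end{abstract}

\maketitle

\section{Introduction}

The Kaplan--Meier estimator~\cite{km} has a closed form, which is lost once observations may be censored from both sides. Efron's description of it as a fixed point~\cite{efron} carries over, and Turnbull~\cite{turnbull74,turnbull76} made this description the basis of estimation under general censoring.

The idea is as follows. Suppose that all we know about the $i$th of $m$ survival times is that it lies in a set $A_i$. This is a point if the event was seen, a half-line if it was left- or right-censored, and a bounded interval if it occurred between two inspections. Given a guess $P_k$ of the distribution, we spread the mass $1/m$ of each observation over its set in proportion to $P_k$, and obtain the next guess
\begin{equation}\label{eq:iter}
 P_{k+1}\as\frac1m\sum_{i=1}^m P_k(\,\cdot\mid A_i),\qquad k=0,1,\dots
\end{equation}
Conditioning on a point always means taking the Dirac measure there. Fixed points are called \emph{self-consistent}. For right-censored data $(t_i,\delta_i)$ with $t_1\le\dots\le t_m$, the survival functions of $P_k$ obey Efron's recursion
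\begin{equation}\label{eq:efron}
 S_{k+1}(t)=\frac1m\#\{i\colon t_i>t\}+\frac1m\sum_{t_i\le t,\ \delta_i=0}\frac{S_k(t)}{S_k(t_i)}.
\end{equation}
Ba\v{c}\'ak \cite[Theorem~3.2]{bacak} proved that $S_k$ tends to the Kaplan--Meier estimator uniformly on $(-\infty,t_m)$, whatever the starting point. His theorem gives no rate, and its proof, an induction over the observed times, is tied to one-sided censoring.

For other kinds of data, the known results come from viewing \eqref{eq:iter} as an EM algorithm. Mykland and Ren \cite[Theorem~6]{mr} proved convergence for doubly censored data under additional assumptions. The theorem of Csisz\'ar and Tusn\'ady~\cite{ct} gives convergence to a maximum likelihood estimator from every strictly positive starting vector; see also \cite{vsk} and \cite[Sections~2.1 and~4.1]{yu}. From other starting points the limit may be different, since self-consistent estimators need not be unique~\cite{gz,mr}.

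The rate of EM near its limit is governed by the fraction of missing information~\cite{dlr}. The non-asymptotic geometric bounds of Balakrishnan, Wainwright and Yu~\cite{bwy} and of Kunstner, Kumar and Schmidt~\cite{kks} require a starting point in a region throughout which a stability condition holds. Wang~\cite{wang} obtains geometric decay after the iterates have entered a neighbourhood of the limit. For mixture models, Sula and Zheng~\cite{sz} showed that labelled observations improve the contraction coefficient of the population EM map; exact observations have a similar effect below.

In this paper we determine all data sets for which \eqref{eq:iter} converges geometrically to one estimator from every starting point, and we bound the error from the first step on (Theorem~\ref{thm:main}). The criterion is $\rho<1$, where $\rho$ is the largest fitted probability of being censored. It is a condition at the estimator alone, and right-censored data always satisfy it, so that Ba\v{c}\'ak's theorem is a special case. Up to a factor depending only on $\rho$, the total variation error is reduced in $k$ steps by
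\[
 k^2\rho^k\quad\text{for double censoring},\qquad\qquad e^{8\sqrt{\kappa k}}\rho^k\quad\text{for arbitrary censoring},
\]
where $\kappa\rho$ is the fitted number of censoring sets per individual. The base $\rho$ is optimal, and so is the order $\sqrt{\kappa k}$, already for intervals (Example~\ref{exa:interval}). For random samples in which the probability of an exact observation is bounded below, $O(\log m)$ iterations from any starting point therefore bring the numerical error below $m^{-1/2}$ (Theorem~\ref{thm:random}). We do not treat truncated data, and we do not claim that the power $k^2$ is the best possible.

\section{Basic definitions}\label{sec:def}

The data are nonempty Borel sets $A_1,\dots,A_m\subset\rls$. They are \emph{doubly censored} if each $A_i$ is a point or a half-line. Two real numbers belong to the same \emph{cell} if they lie in the same sets $A_i$. We write $\Omega$ for the finite set of cells and regard each $A_i$ as a subset of $\Omega$. A cell is \emph{exact} if it equals some $A_i$; in particular, every observed point is an exact cell. Put
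\[
 h(x)\as\frac1m\#\{i\colon A_i=x\},\qquad \cens\as\{i\colon A_i\text{ contains at least two cells}\}.
\]
We assume $\cens\neq\emptyset$, since otherwise the iteration stops after one step. For a real or complex vector $\mu$ on $\Omega$, let $\mu(A)\as\sum_{x\in A}\mu(x)$ and $\|\mu\|\as\sum_x|\mu(x)|$. Operator norms refer to this norm.

A probability vector $p$ on $\Omega$ is \emph{admissible} if $p(A_i)>0$ for all $i\in\cens$. This just says that
\[
 \Phi(p)(x)\as h(x)+\frac{p(x)}m\sum_{i\in\cens}\frac{\ind_{A_i}(x)}{p(A_i)}
\]
is defined. The vector $\Phi(p)$ is again admissible, and the cell masses $p_k$ of the measures \eqref{eq:iter} satisfy $p_{k+1}=\Phi(p_k)$.

Let $q$ be a nonparametric maximum likelihood estimator, that is, a probability vector maximizing $\sum_{i=1}^m\log p(A_i)$. By strict concavity of the logarithm, the numbers $w_i\as q(A_i)>0$ do not depend on the choice of $q$. The maximizers are characterized by the Kuhn--Tucker conditions~\cite{gg}
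\begin{equation}\label{eq:kkt}
 \frac1m\sum_{i=1}^m\frac{\ind_{A_i}(x)}{w_i}\le1\quad\text{for all }x,\qquad\text{with equality if }q(x)>0.
\end{equation}
Define
\[
 a_i\as\frac1{mw_i},\qquad b(x)\as\sum_{i\in\cens}a_i\ind_{A_i}(x),\qquad
 \rho\as\max_x b(x),\qquad\kappa\as\frac1\rho\sum_{i\in\cens}a_i .
\]
Then $\kappa\ge1$, and \eqref{eq:kkt} gives $0<\rho\le1$, $\Phi(q)=q$ and
\begin{equation}\label{eq:h}
 h(x)=(1-b(x))\,q(x).
\end{equation}
Thus $b(x)$ is the fitted probability that a survival time in $x$ is censored.

Nothing is lost by working with cells, because \eqref{eq:iter} does not change the conditional distribution inside a cell. If $\rho<1$, then $q$ is carried by the exact cells, by \eqref{eq:h}, and the measure $\widehat P\as\sum_xq(x)P_0(\,\cdot\mid x)$ satisfies
\begin{equation}\label{eq:tv}
 \sup_{B\text{ Borel}}|P_k(B)-\widehat P(B)|=\tfrac12\|p_k-q\|.
\end{equation}
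Bounds on $\|p_k-q\|$ therefore control the survival functions uniformly on the whole line.

Finally, the relative entropy of $q$ with respect to a probability vector $p$ is
\[
 D(p)\as\sum_xq(x)\log\frac{q(x)}{p(x)}=\sum_x\psi(q(x),p(x)),\qquad \psi(s,t)\as t-s+s\log\frac st,
\]
where $\psi(0,t)=t$. The function $\psi$ is nonnegative, convex in $t$, and zero for $s=t$. Pinsker's inequality states that the relative entropy of two probability vectors is at least half their squared $\ell^1$ distance.

\section{The convergence theorem and counterexamples}

We begin with a small example which shows what can happen when censoring is two-sided.

\begin{exa}[Three regimes]
Let each of the points $1$ and $4$ be observed $n_1\ge1$ times, and each of the half-lines $(-\infty,3]$ and $(2,\infty)$ be observed $n_2\ge1$ times. Start with mass $s_0$ on $(2,3]$ and mass $(1-s_0)/2$ at each of the two points. The mass of $(2,3]$ evolves by
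\[
 s_{k+1}=\frac{2n_2}{n_1+n_2}\cdot\frac{s_k}{1+s_k}.
\]
If $n_2<n_1$, it decays geometrically. If $n_2=n_1$, it equals $s_0/(1+ks_0)$. If $n_2>n_1$, there are two fixed points. Here $\rho=\min\{1,2n_2/(n_1+n_2)\}$, so only the first regime has $\rho<1$.
\end{exa}

It is classical that $D(p_k)$ is non-increasing~\cite{ct,vsk}, and Step~1 of the next proof is a quantitative form of this fact. By itself it gives only the rate $\rho^{k/2}$ in total variation. To double the exponent we show that the entropy dominates the nonlinear part of $\Phi$, and we estimate the linear part directly in $\ell^1$. The linear part is self-adjoint in a weighted $\ell^2$ space on the support of $q$, but passing from that norm to $\ell^1$ would cost a factor growing with the sample size.

\begin{thm}[Global rate of the self-consistency iterations]\label{thm:main}
Suppose that $\rho<1$ and put $\lambda\as\rho^{-1}\log\frac1{1-\rho}$. Then $q$ is the only fixed point of $\Phi$, and the following hold for every admissible $p_0$ and every $k\ge1$.
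\begin{enumerate}
\item[(i)] For arbitrary data, $D(p_k)\le\lambda\rho^k$ and
\[
 \|p_k-q\|\le\lambda\,e^{8\sqrt{\kappa k}}\,\rho^k\,\|p_0-q\|.
\]
\item[(ii)] For doubly censored data, with an absolute constant $C$,
\[
 \|p_k-q\|\le C\lambda\,k^2\rho^k\,\|p_0-q\|.
\]
\item[(iii)] If $b(x)=\rho$ and $p_0(x)>0$ for a cell $x$ which is not exact, then $\rho^{-k}(p_k(x)-q(x))$ has a positive limit. In particular, $\|p_k-q\|^{1/k}\to\rho$.
\end{enumerate}
Conversely, if $\rho=1$, then $\limsup_k\|p_k-q\|^{1/k}=1$ for some admissible $p_0$.
\end{thm}

A non-exact cell with $b(x)=\rho$ exists, for instance, whenever the data consist of points and of intervals $(l,r]\cap\rls$, with $-\infty\le l<r\le\infty$, and none of these intervals is a cell. Indeed, $b$ is then a left-continuous step function on $\rls$ and attains its maximum on a whole interval, while the exact cells are finitely many points.

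\begin{proof}
The indices $i$ and $j$ of observations run over $\cens$. In Steps 1--5 we assume $\rho<1$.

\textbf{Step 1:} We show that $\Phi$ contracts the entropy. For an admissible $p$ put
\[
 f_i\as\frac{p(A_i)}{w_i},\qquad u_i\as\|p(\,\cdot\mid A_i)-q(\,\cdot\mid A_i)\|=\frac1{w_i}\sum_{x\in A_i}\Big|\frac{p(x)}{f_i}-q(x)\Big|\le2.
\]
By \eqref{eq:h},
\begin{equation}\label{eq:convex}
 \Phi(p)(x)=(1-b(x))\,q(x)+\sum_ia_i\ind_{A_i}(x)\frac{p(x)}{f_i},
\end{equation}
which is a convex combination of $q(x)$ and the numbers $p(x)/f_i$.

Assume $D(p)<\infty$. Let $K_i$ be the relative entropy of $q(\,\cdot\mid A_i)$ with respect to $p(\,\cdot\mid A_i)$, and let $\varphi(f)\as f-1-\log f\ge0$. Direct computation gives
\[
 \sum_{x\in A_i}\psi\Big(q(x),\frac{p(x)}{f_i}\Big)=w_iK_i,\qquad
 \sum_{x\in A_i}\psi(q(x),p(x))=w_i\big(K_i+\varphi(f_i)\big).
\]
The second identity implies
\begin{equation}\label{eq:sum}
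 \sum_ia_iw_i\big(K_i+\varphi(f_i)\big)=\sum_xb(x)\,\psi(q(x),p(x))\le\rho D(p).
\end{equation}
The first identity, together with \eqref{eq:convex} and the convexity of $\psi$, now yields
\[
 D(\Phi(p))\le\sum_ia_iw_iK_i\le\rho D(p).
\]

Since $D(p_0)$ may be infinite, the first iteration is treated separately. For every admissible $p$, \eqref{eq:convex} gives $\|\Phi(p)-q\|\le\sum_ia_iw_iu_i$. We have $w_iu_i\le2q(A_i)$, and also
\[
 w_iu_i\le|w_i-p(A_i)|+\sum_{x\in A_i}|p(x)-q(x)|\le2\sum_{x\in A_i}|p(x)-q(x)|.
\]
As $b\le\rho$, it follows that
\begin{equation}\label{eq:first}
 \|p_1-q\|\le2\rho\min\{1,\|p_0-q\|\}.
\end{equation}
Moreover, $p_1\ge(1-\rho)q$, and $-\log(1-t)\le\lambda t$ for $0\le t\le\rho$. Hence $D(p_1)\le\lambda\sum_x(q(x)-p_1(x))_+=\frac\lambda2\|p_1-q\|$. Altogether,
\begin{equation}\label{eq:entropy}
 D(p_k)\le\lambda\rho^k\min\{1,\|p_0-q\|\},\qquad k\ge1.
\end{equation}
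This proves the first claim of (i) and the uniqueness of the fixed point.

\textbf{Step 2:} We reduce the remaining estimates to a linear problem. The derivative of $\Phi$ at $q$ is
\begin{equation}\label{eq:J}
 (J\mu)(x)\as b(x)\mu(x)-q(x)\sum_ia_i\ind_{A_i}(x)\frac{\mu(A_i)}{w_i}.
\end{equation}
Its range lies in $V\as\{\mu\colon\mu(\Omega)=0\}$. By \eqref{eq:convex},
\[
 r(p)\as\Phi(p)-q-J(p-q)=\sum_ia_i(1-f_i)\ind_{A_i}\Big(\frac p{f_i}-q\Big),
\]
so that $\|r(p)\|\le\sum_ia_iw_iu_i|f_i-1|$. We claim that
\[
 u|f-1|\le3\big(\tfrac12u^2+\varphi(f)\big),\qquad 0\le u\le2,\quad f>0.
\]
For $f\le9$ this follows from $\varphi(f)=\int_1^f\frac{t-1}t\,dt\ge(f-1)^2/18$ and the inequality of arithmetic and geometric means. For $f>9$ we have $\log f\le(f-1)/3$, whence $3\varphi(f)\ge2(f-1)$. The claim, Pinsker's inequality $K_i\ge u_i^2/2$ and \eqref{eq:sum} give
\begin{equation}\label{eq:remainder}
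 \|r(p)\|\le3\rho D(p).
\end{equation}

Suppose now that $\|J^n\mu\|\le M\rho^n\|\mu\|$ for all $\mu\in V$ and $0\le n<k$. In the identity
\[
 p_k-q=J^{k-1}(p_1-q)+\sum_{n=1}^{k-1}J^{k-1-n}r(p_n)
\]
the vectors $p_1-q$ and $r(p_n)$ belong to $V$. By \eqref{eq:entropy} and \eqref{eq:remainder}, $\|r(p_n)\|\le3\lambda\rho^{n+1}\|p_0-q\|$. Using \eqref{eq:first} and $\lambda\ge1$, we obtain
\begin{equation}\label{eq:reduction}
 \|p_k-q\|\le3\lambda kM\rho^k\|p_0-q\|.
\end{equation}

It remains to bound $M$. \emph{In Steps 3 and 4 we divide $a_i$, $b$ and $J$ by $\rho$ and keep their names.} Then \eqref{eq:J} still holds, $0\le b\le1$ and $\sum_ia_i\le\kappa$.

\textbf{Step 3a:} Let $z\in\mathbb C\setminus\{1\}$ satisfy $|z|>1$ or $|\arg(z-1)|\le3\pi/4$, and let $d$ be its distance from $[0,1]$. We prove that $z-J$ is invertible and
\begin{equation}\label{eq:resolvent}
 \|(z-J)^{-1}\|\le d^{-1}e^{8\kappa/d}.
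\end{equation}
Let $(z-J)\mu=\nu$ and $y_i\as\mu(A_i)$. Then
\begin{equation}\label{eq:system}
 (z-b(x))\,\mu(x)=\nu(x)-q(x)\sum_ia_i\ind_{A_i}(x)\frac{y_i}{w_i},
\end{equation}
and since $q(A_i)=w_i$,
\begin{equation}\label{eq:mu}
 \|\mu\|\le\frac1d\Big(\|\nu\|+\sum_ia_i|y_i|\Big).
\end{equation}
We estimate the last sum one dyadic scale of $w_i$ at a time. For $l\in\mathbb Z$ let $I\as\{i\in\cens\colon w_i\ge2^l\}$ and
\begin{gather*}
 Y_l\as\|\nu\|+\sum_{j\notin I}a_j|y_j|,\qquad \sigma_l\as\sum_{i\in I}\frac{a_i}{w_i},\\
 E\as\sum_{i\in I}\frac{a_i|y_i|^2}{w_i},\qquad v(x)\as\sum_{i\in I}a_i\ind_{A_i}(x)\frac{y_i}{w_i}.
\end{gather*}
By \eqref{eq:system}, the vector $g\as\mu+qv/(z-b)$ satisfies $\|g\|\le Y_l/d$. By the Cauchy--Schwarz inequality, $|v(x)|\le\sum_{i\in I}a_i|y_i|/w_i\le\sqrt{E\sigma_l}$. Therefore
\[
 Q\as\sum_xg(x)\overline{v(x)}=E+\sum_x\frac{q(x)|v(x)|^2}{z-b(x)}
 \qquad\text{satisfies}\qquad|Q|\le\frac{Y_l}d\sqrt{E\sigma_l}.
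\]

On the other hand, $|Q|\ge E/2$. To see this for $|z|>1$, note that
\[
 |v(x)|^2\le b(x)\sum_{i\in I}a_i\ind_{A_i}(x)\frac{|y_i|^2}{w_i^2},
 \qquad\text{whence}\qquad
 \sum_{b(x)>0}\frac{q(x)|v(x)|^2}{b(x)}\le E.
\]
Since $\re\frac{t}{z-t}\ge-\frac12$ for $0\le t\le1$, we get $\re Q\ge E/2$. If instead $0\le\arg(z-1)\le3\pi/4$, then all numbers $1/(z-b(x))$ lie in the convex cone $\{-3\pi/4\le\arg\le0\}$. So does $Q-E$, and hence $|Q|\ge E/\sqrt2$. The lower half-plane is symmetric.

The two bounds on $|Q|$ give $\sqrt{E\sigma_l}\le2\sigma_lY_l/d$. Consequently,
\[
 Y_{l+1}-Y_l=\sum_{2^l\le w_i<2^{l+1}}a_i|y_i|\le2^{l+1}\sqrt{E\sigma_l}\le\frac4d\,2^l\sigma_l\,Y_l .
\]
Now $Y_l=\|\nu\|$ for all sufficiently negative $l$, and
\[
 \sum_{l\in\mathbb Z}2^l\sigma_l=\sum_ia_i\sum_{l\colon2^l\le w_i}\frac{2^l}{w_i}\le2\kappa.
\]
It follows that $Y_1\le e^{8\kappa/d}\|\nu\|$. As all $w_i\le1$, the bracket in \eqref{eq:mu} equals $Y_1$. Thus $z-J$ is injective, hence invertible, and \eqref{eq:resolvent} holds.

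\textbf{Step 3b:} By Step 3a the spectrum of $J$ lies in the closed unit disc, so
\begin{equation}\label{eq:cauchy}
 J^n=\frac1{2\pi\mathrm i}\oint_{|z|=1+s}z^n(z-J)^{-1}\,dz,\qquad s>0.
\end{equation}
Together with \eqref{eq:resolvent} and $\kappa\ge1$, this gives
\[
 \|J^n\|\le(1+s)^n\Big(1+\frac1s\Big)e^{8\kappa/s}\le e^{ns+9\kappa/s}.
\]
For $n\ge1$ take $s=3\sqrt{\kappa/n}$ to obtain $\|J^n\|\le e^{6\sqrt{\kappa n}}$. We may thus use $M=e^{6\sqrt{\kappa k}}$ in \eqref{eq:reduction}. Since $3k\le e^{2\sqrt k}$, part (i) follows.

\textbf{Step 4a:} Let the data be doubly censored. Choose a point in each cell and number the cells $1,\dots,N$ in the order of these points. Each $A_i$, $i\in\cens$, is then $\{1,\dots,x\}$ or $\{x+1,\dots,N\}$ for some $1\le x<N$, which we call its cut. In particular, $\sum_ia_i\le b(1)+b(N)\le2$, so \eqref{eq:resolvent} holds with $\kappa=2$. We show that
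\begin{equation}\label{eq:halfplane}
 \|(z-J)^{-1}\nu\|\le\Big(\frac1{|z-1|}+\frac2{|z-1|^2}\Big)\|\nu\|,\qquad\nu\in V,\quad\re z\ge1,\quad z\ne1.
\end{equation}
By symmetry we may assume $\im z\ge0$. The vector $\mu\as(z-J)^{-1}\nu$ lies in $V$. Put $G_x\as\mu(1)+\dots+\mu(x)$, so that $G_0=G_N=0$. If $A_i$ has cut $x$, then $y_i=G_x$ for an initial segment and $y_i=-G_x$ for a terminal one. Define
\[
 s_x\as-\sum_ia_i\ind_{A_i}(x)\frac{y_i}{w_i},\qquad\alpha_x\as\frac{q(x)}{z-b(x)},\qquad\gamma_x\as\frac{\nu(x)}{z-b(x)},
\]
and let $c_x\ge0$ be the sum of $a_i/w_i$ over all $i$ with cut $x$. From \eqref{eq:system} and the definition of $s_x$ we get
\[
 G_x-G_{x-1}=\alpha_xs_x+\gamma_x\quad(1\le x\le N),\qquad s_{x+1}-s_x=c_xG_x\quad(1\le x<N).
\]
We eliminate from both ends, as is usual for tridiagonal systems. Induction shows that
\begin{equation}\label{eq:sweep}
 G_x=Z_xs_{x+1}+\beta_x=-Z_x's_{x+1}+\beta_x',\qquad0\le x<N,
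\end{equation}
where $Z_0=\beta_0=0$, $Z'_{N-1}=\alpha_N$, $\beta'_{N-1}=-\gamma_N$ and, for $1\le x<N$,
\begin{align*}
 Z_x&=\frac{Z_{x-1}+\alpha_x}{1+c_x(Z_{x-1}+\alpha_x)},&
 \beta_x&=\frac{\beta_{x-1}+\gamma_x}{1+c_x(Z_{x-1}+\alpha_x)},\\
 Z'_{x-1}&=\frac{Z'_x}{1+c_xZ'_x}+\alpha_x,&
 \beta'_{x-1}&=\frac{\beta'_x}{1+c_xZ'_x}-\gamma_x.
\end{align*}
All $\alpha_x$ lie in the quadrant $\Gamma\as\{\re\ge0,\ \im\le0\}$. If $W\in\Gamma$ and $c\ge0$, then $|1+cW|\ge1$ and $W/(1+cW)\in\Gamma$. Hence the recursions are well defined, $Z_x,Z'_x\in\Gamma$, and
\[
 |\beta_x|\le\sum_{x'\le x}|\gamma_{x'}|,\qquad|\beta'_x|\le\sum_{x'>x}|\gamma_{x'}|.
\]
By \eqref{eq:sweep}, $(Z_x+Z_x')G_x=Z'_x\beta_x+Z_x\beta'_x$. Two numbers in the same quadrant satisfy $|Z_x+Z'_x|\ge\max\{|Z_x|,|Z'_x|\}$, so $|G_x|\le|\beta_x|+|\beta'_x|$. This is also true if $Z_x=Z_x'=0$, since then $G_x=\beta_x$. Here $d=|z-1|$, so we have shown that $|y_i|\le\|\nu\|/|z-1|$ for all $i$. Now \eqref{eq:mu} gives \eqref{eq:halfplane}.

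\textbf{Step 4b:} We extend this polynomial bound from the half-plane to the exterior of the unit disc. Below, $C_1,C_2,C_3$ are absolute constants. Put $\zeta\as1/(z-1)$ and let $R(\zeta)$ be the restriction of $(z-J)^{-1}$ to $V$, extended holomorphically by $R(0)=0$. On the sector $\Sigma\as\{\pi/2\le\arg\zeta\le3\pi/4\}$ we have $d\ge|z-1|/\sqrt2$, so \eqref{eq:resolvent} gives
\begin{equation}\label{eq:type}
 \|R(\zeta)\|\le\sqrt2\,|\zeta|\,e^{16\sqrt2|\zeta|}.
\end{equation}
Consider $F(\zeta)\as e^{32\zeta}(1+\zeta)^{-2}R(\zeta)$. It is bounded by some $C_1$ on both boundary rays of $\Sigma$. On the imaginary axis this follows from \eqref{eq:halfplane}. On the other ray it follows from \eqref{eq:type}, because there $32\re\zeta=-16\sqrt2|\zeta|$.

The Phragm\'en--Lindel\"of theorem \cite[\S5.61]{titchmarsh} says that a function which is holomorphic and $O(e^{c|\zeta|})$ on a closed sector of opening less than $\pi$ is bounded by its supremum on the boundary. Applying it to linear functionals of $F$, we get $\|F\|\le C_1$ on $\Sigma$, and likewise on the conjugate sector.

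The condition $|z|>1$ is equivalent to $\re\zeta>-\frac12$. For such $\zeta$ in either sector, $\|R(\zeta)\|\le C_1e^{16}|1+\zeta|^2$. For $\re\zeta\ge0$ we have \eqref{eq:halfplane}. The remaining points satisfy $|\zeta|<1/\sqrt2$, hence $d\ge\sqrt2-1$, and \eqref{eq:resolvent} bounds $\|R(\zeta)\|$ by an absolute constant. In all cases
\[
 \|R(\zeta)\|\le C_2\big(1+|z-1|^{-2}\big),\qquad|z|>1.
\]
Use \eqref{eq:cauchy} with $s=1/n$. Since $\oint_{|z|=t}|z-1|^{-2}|dz|=2\pi t/(t^2-1)$ for $t>1$, we obtain $\|J^n\mu\|\le C_3n\|\mu\|$ for $\mu\in V$ and $n\ge1$. Part (ii) now follows from \eqref{eq:reduction}.

\textbf{Step 5:} We return to the original $a_i$ and $b$. For a cell $x$ which is not exact,
\begin{equation}\label{eq:product}
 p_{k+1}(x)=p_k(x)\sum_i\frac{\ind_{A_i}(x)}{m\,p_k(A_i)}.
\end{equation}
In the situation of (iii) we have $q(x)=0$ by \eqref{eq:h}. The sum in \eqref{eq:product} is positive and, by (i), tends to $b(x)=\rho$ geometrically fast. The product over $k$ of these sums, each divided by $\rho$, therefore converges to a positive number. This proves (iii).

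\textbf{Step 6:} Let $\rho=1$ and choose $x$ with $b(x)=1$. By \eqref{eq:h} the cell $x$ is not exact, so \eqref{eq:product} applies. If $q(x)>0$, let $p_0$ be uniform on $\Omega\setminus\{x\}$. This vector is admissible, and $\|p_k-q\|\ge q(x)$ for all $k$. If $q(x)=0$, let $p_0$ be uniform on $\Omega$. Either $p_k$ does not converge to $q$, or it does and \eqref{eq:product} gives $p_{k+1}(x)/p_k(x)\to1$. In each case $\limsup_k\|p_k-q\|^{1/k}=1$.
\end{proof}

\begin{exa}[Right censoring]
Let $A_i=\{t_i\}$ if $\delta_i=1$ and $A_i=(t_i,\infty)$ if $\delta_i=0$. The set $x\as A_m$ is an exact cell and is contained in every $A_i$, $i\in\cens$. Hence $\rho=b(x)=1-h(x)/q(x)\le1-1/m$, and Theorem~\ref{thm:main} applies to every right-censored data set. The vector $q$ is the Kaplan--Meier estimator, with any remaining mass placed on $(t_m,\infty)$ \cite{km,efron}. By \eqref{eq:tv}, the iterates \eqref{eq:efron} converge geometrically and uniformly on $\rls$, and their limit agrees with the Kaplan--Meier estimator on $(-\infty,t_m]$. This contains \cite[Theorem~3.2]{bacak}.

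The endpoint $t_m$ is included, contrary to what is stated in \cite[Example~3.3]{bacak}. For the data of that example, \eqref{eq:efron} gives $S_k(t_2)=\frac12$ from the first iteration on.
\end{exa}

The next example shows that (ii) does not extend to interval censoring, and that the exponent $\sqrt{\kappa k}$ in (i) has the right order for $2\le\kappa\le k$. It chains many weak amplifiers, an idea suggested by the voltage gain of passive resistor--capacitor networks~\cite{epstein}.

\begin{exa}[Amplification under interval censoring]\label{exa:interval}
Let $\rho\in(0,1)$ be rational, let $k\ge1$ and let $0<K\le k$. We construct data consisting of points and bounded intervals, with this value of $\rho$ and with $\kappa\le1+K$, and an admissible $p_0\ne q$, such that
\begin{equation}\label{eq:lower}
 \|p_k-q\|\ge\tfrac13\big(e^{\sqrt{Kk}/120}-1\big)\rho^k\|p_0-q\|.
\end{equation}

Choose a rational $\alpha$ with $\sqrt{K/(49k)}\le\alpha\le\sqrt{K/(40k)}$, so that $\alpha<\frac13$, and put $n\as2+\lceil40\alpha k\rceil$. Let $q$ be the probability vector on the points $1,\dots,n$ with $q(j)$ proportional to $\Lambda^j$, where $\Lambda$ is a large integer. Consider the intervals and weights
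\[
 B_0\as(0,n],\quad\omega_0\as(1-3\alpha)\rho;\qquad B_l\as(\max\{l-3,0\},l],\quad\omega_l\as\alpha\rho\quad(1\le l\le n).
\]
The function $b\as\sum_l\omega_l\ind_{B_l}$ is at most $\rho$, and equals $\rho$ at $1,\dots,n-2$. Let $B_l$ be observed with relative frequency $\omega_lq(B_l)$, and the point $j$ with relative frequency $(1-b(j))q(j)$. These frequencies are positive and rational, and they add up to one, so they define a data set. Condition \eqref{eq:kkt} holds, so $q$, $b$ and $\rho$ have the meaning of Section~\ref{sec:def}. Furthermore, $\kappa=1+(n-3)\alpha\le1+40\alpha^2k\le1+K$.

As $\Lambda\to\infty$, the distribution $q(\,\cdot\mid B_l)$ concentrates at $l$ for $l\ge1$, and at $n$ for $l=0$. On vectors carried by $\{1,\dots,n\}$, the matrix \eqref{eq:J} thus tends to a matrix $J_\infty$ with
\[
 (J_\infty\mu)(j)=\rho\Big(\mu(j)-\alpha\big(\mu(j)+\mu(j-1)+\mu(j-2)\big)\Big),\qquad1\le j\le n-2,
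\]
where $\mu(0)=\mu(-1)=0$. Let $\mu$ have mass $1$ at $1$ and mass $-1$ at $n$. Then $(J_\infty^k\mu)(j)=\rho^kc_{j-1}$ for $1\le j\le n-2$, where
\[
 \sum_jc_ju^j\as\big(1-\alpha(1+u+u^2)\big)^k,\qquad\sum_j|c_j|\le(1+\alpha)^k\le e^{\alpha k}.
\]
The point $u=-\frac14+\frac{15}{16}\mathrm i$ satisfies $|u|^2=\frac{241}{256}\le e^{-1/20}$ and $\re(1+u+u^2)=-\frac{17}{256}$. Evaluating the polynomial there gives
\[
 \sum_{j\le n-3}|c_j|\ge\Big(1+\frac\alpha{16}\Big)^k-e^{\alpha k}e^{-(n-2)/40}\ge e^{\alpha k/17}-1\ge e^{\sqrt{Kk}/120}-1.
\]
Hence $\|J_\infty^k\mu\|\ge\frac12(e^{\sqrt{Kk}/120}-1)\rho^k\|\mu\|$. For $p_0\as q+\eps\mu$ we have $(p_k-q)/\eps\to J^k\mu$ as $\eps\to0$. Taking first $\Lambda$ large and then $\eps$ small, we obtain \eqref{eq:lower}.
\end{exa}

\section{Random samples}

The numbers $\rho$ and $\kappa$ depend on the data. We now show that, in a standard sampling model, the bound of Theorem~\ref{thm:main} does not deteriorate as $m$ grows.

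Let $X$ have an arbitrary distribution $P_X$. Let $\win$ be a random finite family of disjoint intervals $(l,r]\cap\rls$, with $-\infty\le l<r\le\infty$, which is independent of $X$. We observe the member of $\win$ containing $X$ if there is one, and $\{X\}$ otherwise. Intervals of $P_X$-measure zero are almost surely not observed, and we delete them from $\win$. Double censoring corresponds to $\win=\{(-\infty,L],(U,\infty)\}$ with $L<U$; general families give partly interval-censored data. Put
\[
 b_0(x)\as\mathbb P\Big(x\in\bigcup\win\Big),\qquad\rho_0\as\sup_xb_0(x),\qquad N_0\as\ex\,\#\win.
\]
Let $A_1,\dots,A_m$ come from independent copies $(X_i,\win_i)$ of $(X,\win)$.

\begin{thm}[A rate independent of the sample size]\label{thm:random}
Let $\rho_0<\theta<1$ and $N_0<\infty$. There is a constant $C$, depending only on $\rho_0$, $N_0$ and $\theta$, such that, with probability tending to one as $m\to\infty$,
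\[
 \|p_k-q\|\le C\theta^k\|p_0-q\|\qquad\text{for all }k\ge1\text{ and all admissible }p_0.
\]
\end{thm}

In particular, if $0<\rho_0<1$ and $\eps>0$, then $\lceil(\frac12+\eps)\log m/\log(1/\rho_0)\rceil$ iterations leave an error which is $o(m^{-1/2})$ in probability, uniformly over the starting point.

\begin{proof}
Let $I$ be the set of indices for which an interval is observed, so that $\cens\subset I$. Put $v_i\as P_X(A_i)$ for $i\in I$. By independence, for every measurable $g\ge0$,
\begin{equation}\label{eq:mean}
 \ex\sum_{i\in I}\frac{g(A_i)}{mv_i}=\ex\sum_{A\in\win}g(A).
\end{equation}

\textbf{Step 1:} We show that small intervals contribute little. Self-consistency of $q$ gives $mw_i\ge\#\{j\colon A_j\subset A_i\}$. Given the $i$th observation, with $i\in I$, the right-hand side stochastically dominates $1+B$, where $B$ is binomial with parameters $m-1$ and $s\as(1-\rho_0)v_i$. Since $\ex(1+B)^{-1}\le1/(ms)$, \eqref{eq:mean} yields
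\begin{equation}\label{eq:small}
 \ex\sum_{i\in I,\ v_i\le\eta}\Big(\frac1{mw_i}+\frac1{mv_i}\Big)\le\frac2{1-\rho_0}\,\ex\,\#\{A\in\win\colon P_X(A)\le\eta\}.
\end{equation}
The right-hand side does not depend on $m$ and tends to zero with $\eta$. The case $\eta=1$ shows that $T\as\sum_{i\in I}1/(mw_i)$ is bounded in probability.

\textbf{Step 2:} We compare $w_i$ with $v_i$. Consider the inverse-probability weighted sums
\[
 H\as\frac1m\sum_{i\notin I}\frac{\delta_{X_i}}{1-b_0(X_i)},\qquad b_m(x)\as\sum_{i\in I}\frac{\ind_{A_i}(x)}{mv_i},
\]
whose means are $P_X$ and $b_0$. By the Glivenko--Cantelli theorem with integrable weights, almost surely $H(A)\to P_X(A)$ uniformly over intervals $A$, and $b_m\to b_0$ uniformly on $\rls$. For the latter, write $\ind_{(l,r]}(x)=\ind_{\{l<x\}}-\ind_{\{r<x\}}$ and note that the weights have mean $N_0$ by \eqref{eq:mean}.

Integrating \eqref{eq:kkt} against $H$ gives
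\[
 \frac1m\sum_{i=1}^m\frac{H(A_i)}{w_i}\le H(\rls)=1+o(1).
\]
If $\widehat P$ is any probability measure with cell masses $q$, then
\[
 \frac1m\sum_{i\notin I}\frac{w_i}{H(A_i)}+\frac1m\sum_{i\in I}\frac{w_i}{v_i}\le\int(1-b_0+b_m)\,d\widehat P\le1+o(1).
\]
Add these inequalities and use $t+1/t\ge2$ for the terms with $i\notin I$. In the terms with $i\in I$ replace $H(A_i)$ by $v_i$, at a total cost of $o(1)\,T$. The result is
\[
 \Delta\as\frac1m\sum_{i\in I}\Big(\frac{v_i}{w_i}+\frac{w_i}{v_i}-2\Big)=\frac1m\sum_{i\in I}\frac{(w_i-v_i)^2}{w_iv_i}\to0\quad\text{in probability}.
\]
By the Cauchy--Schwarz inequality,
\[
 \frac1m\sum_{i\in I,\ v_i>\eta}\Big|\frac1{w_i}-\frac1{v_i}\Big|\le\sqrt{\Delta T/\eta}.
\]
Together with \eqref{eq:small}, this shows that $\sum_{i\in I}|a_i-1/(mv_i)|\to0$ in probability.

\textbf{Step 3:} Put $\rho'\as(\rho_0+\theta)/2$ and $\kappa'\as(N_0+1)/\rho'$. By Step~2 and the law of large numbers, $b\le\rho'$ and $\sum_{i\in\cens}a_i\le\kappa'\rho'$ with probability tending to one. The proof of Theorem~\ref{thm:main}(i) used $\rho$ and $\kappa$ only through the inequalities $b\le\rho<1$, $\sum_{i\in\cens}a_i\le\kappa\rho$ and $\kappa\ge1$. It therefore applies with $\rho'$ and $\kappa'$. Since $e^{8\sqrt{\kappa'k}}(\rho'/\theta)^k$ is bounded in $k$, the theorem follows.
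\end{proof}

\end{document}
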